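# The Capture Radius of Rank-1 Image Alignment on Power-Law Gaussian Scenes: A Phase Transition at the $1/f^2$ Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pixel-based alignment is commonly said to need a close initial guess. We quantify how close, for the nonlinear rank-1 and sparse program of Li, Tofighi and Monga. Our model is a noiseless continuous-domain scene, $N$ pixels wide, whose Gaussian texture has power spectrum $1/f^\beta$ with $0<\beta<4$. A fixed number of views are related by homographies. They may contain moving occluders that are independent of the texture, have masks of bounded variation, and leave a patch of each overlap visible. Gains are either known, or confined to a bounded set and subject to a brightness condition.

With high probability, the true alignment is an exact minimizer and the only stationary point within $cN$ pixels if $\beta>2$, within $N/\mathrm{polylog}\,N$ pixels if $\beta=2$, and within $c(N/\log N)^{1/(3-\beta)}$ pixels if $\beta<2$. A subgradient method converges to it from this whole range without an image pyramid. For two images or affine motions the last radius improves to $c(N/\sqrt{\log N})^{1/(3-\beta)}$, and we prove that this order is sharp for an unoccluded pair. At $\beta=2$, a translated pair has spurious minima within $o(N)$ pixels. A radius proportional to the image width can therefore be guaranteed in this model exactly when $\beta>2$.

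**Index Terms:** Image alignment, rank-1 and sparse decomposition, capture radius, natural image statistics, non-convex optimization.

## I. Introduction

Pixel-based methods align images by warping them until their intensities agree [1], [2]. They use all of the data, but their objective is non-convex, so they are usually started from feature matches or run through a pyramid of blurred images. The quantity behind these precautions is the *capture radius*: the distance from the true alignment to the nearest other stationary point.

### A. Related Previous Work

RASL [3] aligns a batch of images by splitting the warped data into low-rank and sparse parts. Li, Tofighi and Monga [4] impose rank exactly one on each overlap of a panorama. They prove exact recovery for a single linearized subproblem, and measure the tolerance of the full method to large displacements experimentally. The guarantees for compressive principal component pursuit [5] also concern linear observations. Recent local optimality results for factorized robust PCA [6] involve no warps.

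For nonlinear registration, Lefébure and Cohen [7] prove convergence of a low-pass multiscale scheme for small shifts of noiseless images. Closest to our question, Vural and Frossard [8] bound from below the set of translations on which the squared distance increases along rays, and show that it grows with smoothing. Convergence is also known for a spike model [9], for a rotated square [10], and for a method based on training samples [11]. We know of no published result that determines the order of the capture radius as the resolution grows.

### B. Motivation and Contributions

Natural images have power spectra close to $1/f^\beta$, with exponents scattered around $2$ [12], [13]. We study Gaussian scenes with such spectra and make the following contributions.

1. **Exact recovery for the nonlinear program.** Under assumptions A.1–A.3 below, Theorem 1 gives a ball in which the truth is the only stationary point and descent converges to it. It covers two or more images, several overlaps, homographies and occlusions.
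2. **A converse.** Theorem 2 locates spurious local minima for an unoccluded pair. For $\beta<2$ it matches Theorem 1 up to a constant, including the logarithm. In that range it also covers the Huber and truncated quadratic losses.
3. **A phase transition at $\beta=2$.** For two images or affine motions, the distances in pixels are as follows.

| Spectrum | No spurious stationary point within | An unoccluded pair has a spurious minimum within |
|---|---|---|
| $2<\beta<4$ | $cN$ | |
| $\beta=2$ | $cN/\log^2N$ | $o(N)$, for translations |
| $0<\beta<2$ | $c(N/\sqrt{\log N})^{1/(3-\beta)}$ | $C(N/\sqrt{\log N})^{1/(3-\beta)}$ |

The proofs use several established ideas: finite-range decompositions [14], Slepian's interpolation and its form for supermodular functions [15], [16], the Lovász extension [17], geometric step sizes [18], and planting [19].

Section II presents the model and the recovery theorem. Section III proves the converse, and Section IV concludes. The key inequality behind Theorem 1 is proved in the supplementary document.

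## II. Rank-1 Alignment of Power-Law Scenes

**Notation.** Let $\Omega=[0,1]^2$, $N=2^J$, $\varepsilon_j=2^{-j}$ and $H=\beta/2-1\in(-1,1)$. One pixel has length $\varepsilon=\varepsilon_J$. Positive constants $c,C$ may change from line to line. They depend on the fixed model parameters and the failure probability, but never on $N$. We write $\asymp$ for equality up to such constants.

We use two standard facts repeatedly.

- *Cell sums.* If $m$ random variables have a dependency graph of bounded degree, they split into $O(1)$ independent families. Their centered sum therefore has sub-Gaussian norm, or $L^9$ norm, at most $C\sqrt m$ times the largest individual norm.
- *Morrey's inequality.* In dimension at most $8$, the oscillation of $f$ on a ball of radius $h$ is at most $Ch(\operatorname{avg}|\nabla f|^9)^{1/9}$.

### A. Alignment Model and Problem Formulation

Let $\kappa(|x|)$ be a smooth positive definite function on $\mathbb R^2$, with $\kappa$ nonincreasing, $\kappa(0)=1$ and $\kappa=0$ on $[1,\infty)$. The *texture* $T=\sum_{j=0}^JT_j$ is a sum of independent centered stationary Gaussian layers with covariances
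$$K_j(x)=\sigma_j^2\,\kappa(|x|/\varepsilon_j),\qquad \sigma_j\propto\varepsilon_j^{H},\qquad \sum_j\sigma_j^2=1. \tag{1}$$
Its spectral density is a multiple of $\sum_j\varepsilon_j^\beta\,\hat\kappa(\varepsilon_jf)$, which is $\asymp|f|^{-\beta}$ for $1\le|f|\le N$. Since $\kappa''(0)<0$, there is $u_0>0$ such that
$$1-\kappa(u)\asymp\min(1,u^2),\qquad |\kappa'(u)|\le Cu,\qquad -\kappa'(u)\ge cu\ \text{ on }[0,u_0]. \tag{2}$$
By scaling, the supremum of $\varepsilon_j|\nabla T_j|/\sigma_j$ on a disc of radius $C\varepsilon_j$ has bounded sub-Gaussian norm.

The scene is $B=B_0+T$, with $B_0$ deterministic. There are $n\ge2$ images $I_i$, with true warps $\tau_i^*$ and gains $g_i$:
$$G_i:=I_i\circ\tau_i^*=g_i\big[(1-\alpha_i)B+\alpha_i\,(O_i+T'(\cdot+d_i))\big]. \tag{3}$$
Here $\alpha_i\in[0,1]$ is an occlusion mask, $O_i$ is deterministic, and $T'$ is an independent copy of $T$. Thus one textured object may appear in several images, at offsets $d_i$.

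The motion group is that of translations, similarities, affine maps or homographies. Near the identity its elements are
$$\varphi_\vartheta(x)=\frac{x+Ax+u}{1+\nu\cdot x},$$
where $\vartheta=(u,A,\nu)$ ranges over a linear subspace of $\mathbb R^8$. Write candidate warps as $\tau_i=\tau_i^*\circ\varphi_{\theta_i}$, and fix the reference image by $\theta_1=0$. The misalignment is of order $N|\theta|$ pixels. The warped images are $M_i(\theta,x)=G_i(\varphi_{\theta_i}(x))$.

Fix finitely many overlaps $\Omega_r\subset\Omega$, each shared by a set $\mathcal I_r$ of at least two images. The multi-region program of [4], with its rank-1 components written as $v_rb_r(x)$, is to minimize
$$F(\theta)=\min_{v_r\in V_r,\ b_r}\ \sum_r\int_{\Omega_r}\sum_{i\in\mathcal I_r}|M_i(\theta,x)-v_{r,i}b_r(x)|\,dx. \tag{4}$$
We have added one constraint. The gains lie in a closed convex set $V_r\subset[\Lambda^{-1},\Lambda]^{\mathcal I_r}$ containing the true gain vector $g$.

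A *fit* at $\theta$ is a family $(v_r,b_r,a_r)$ satisfying the first-order conditions of the inner problem:
$$a_{r,i}\in\operatorname{Sign}(M_i-v_{r,i}b_r),\qquad\langle a_r,v_r\rangle=0\ \text{ a.e.},\qquad\int_{\Omega_r}b_r\langle a_r,v'-v_r\rangle\le0\quad\forall v'\in V_r, \tag{5}$$
where $\operatorname{Sign}(0)=[-1,1]$. Its subgradient is $\zeta=\sum_r\int_{\Omega_r}\sum_ia_{r,i}\,\partial_\theta M_i$. We call $\theta$ *stationary* if some fit has $\zeta=0$. A fit need not solve the inner problem globally.

### B. Optimization Algorithm

**Algorithm 1.** Given $R>0$ and $G\ge2$, put $q=(1-G^{-2})^{1/2}$. For $k=0,1,\dots$:

1. Take any fit at the current warps.
2. For $i\ge2$, compute $z_i=\sum_{r:\,i\in\mathcal I_r}\int_{\Omega_r}a_{r,i}\,\partial_\vartheta(I_i\circ\tau_i\circ\varphi_\vartheta)|_{\vartheta=0}$.
3. Set $\tau_i\leftarrow\tau_i\circ\varphi_{-h_kz_i}$, where $h_k=Rq^k/G^2$.

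The images are never blurred or subsampled.

### C. Convergence Analysis

We make three assumptions, with one constant $\Lambda$.

- **A.1** The functions $B_0,O_i,\alpha_i$ are deterministic, $C^1$ and bounded by $\Lambda$. Their gradients have $L^1$ norm at most $\Lambda$ on $[-1,2]^2$. The offsets are deterministic, with $|d_i-d_k|\ge1/\Lambda$ for $i\ne k$.
- **A.2** The graph joining images that share an overlap is connected. Each $\Omega_r$ contains a disc $U_r$ of radius $1/\Lambda$ on which $\alpha_i=0$ for all $i\in\mathcal I_r$.
- **A.3** For each $r$, either $V_r=\{g\}$ or
$$\int_{\Omega_r\setminus D_r}|B|\ \ge\ \Gamma_r\int_{D_r}\max_{i\in\mathcal I_r}|G_i/g_i|+\frac1\Lambda .$$
Here $D_r\subset\Omega_r$ is the set where some image of $\mathcal I_r$ is occluded, and $\Gamma_r=\max_{v\in V_r}\max_{i,k}g_iv_k/(g_kv_i)$.

The functions in A.1 may depend on $N$, so edges can be one pixel sharp. A.3 is a condition on the realized images: the visible part of an overlap must carry more light than the occluded part, by the factor $\Gamma_r$. With known gains, everything outside the discs may be occluded.

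Define
$$R_N(L)=\begin{cases}c,&2<\beta<4,\\ c\,L^{-1}(\log N)^{-3/2},&\beta=2,\\ c\,N^{-1}(N/L)^{1/(3-\beta)},&0<\beta<2.\end{cases} \tag{6}$$
The *monotone case* is the case where $n=2$ or all motions are affine.

**Theorem 1.** *Assume A.1 and A.2, and let $0<\delta<1$. There are $c,C,N_0$ such that for $N\ge N_0$, with probability at least $1-\delta$, A.3 implies the following.*

*(a) Let $R=R_N(\log N)$, or $R=R_N(\sqrt{\log N})$ in the monotone case. For $0<|\theta|\le R$, the point $\theta$ is not stationary and $F(\theta)\ge F(0)+|\theta|$. Every fit at $\theta=0$ has $v_r$ proportional to $g$ and zero residual on $\Omega_r\setminus D_r$.*

*(b) Algorithm 1 with $R=R_N(\log N)$ and $G=CN$, started from any $|\theta^0|\le R$, satisfies $|\theta^k|\le Rq^k$ for all $k$.*

Both parts follow from one inequality.

**Proposition 1.** *Assume A.1 and A.2. Let $\chi(\vartheta)=\vartheta+O(|\vartheta|^2)$ be a fixed smooth map of the parameter space, applied to each $\theta_i$. Put $L=\sqrt{\log N}$ in the monotone case with $\chi=\mathrm{id}$, and $L=\log N$ otherwise. For small $c$ and large $N$, with probability at least $1-\delta/2$, A.3 implies that every fit at every $|\theta|\le R_N(L)$ satisfies*
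$$\langle\zeta,\chi(\theta)\rangle\ge|\theta|,\qquad|\zeta|\le CN, \tag{7}$$
*and that every fit at $\theta=0$ has $v_r$ proportional to $g$.*

*Proof of Theorem 1.* (a) With $\chi=\mathrm{id}$, (7) excludes stationary points. At $\theta=0$ and $v_r\propto g$, the optimal $b_r$ fits every unoccluded pixel exactly.

The function $f(\lambda)=F(\lambda\theta)$ is Lipschitz. At a point of differentiability $\lambda\in(0,1)$, choose minimizers $(v,b)$ in (4). Then $(\lambda,v,b)$ minimizes the objective of (4) minus $f$, so all directional derivatives of this difference are nonnegative. Each is a maximum, over the convex weak-$*$ compact set of sign fields $a$, of a form that is affine in $a$ and linear in the direction. By the minimax theorem, one $a$ serves for all directions. This $a$ satisfies (5) and $\langle\zeta,\theta\rangle=f'(\lambda)$. Hence $f'(\lambda)\ge|\theta|$ by (7), and we integrate. The same argument with $\theta$ fixed shows that fits exist.

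(b) Let $D(\vartheta)=I+O(|\vartheta|)$ be the derivative at $\vartheta'=0$ of the parameter of $\varphi_\vartheta\circ\varphi_{\vartheta'}$. Then $z_i=D(\theta_i)^T\zeta_i$. Apply (7) with $\chi(\vartheta)=D(\vartheta)D(\vartheta)^T\vartheta$. For $G=CN$ with $C$ large,
$$|\theta^{k+1}|^2\le|\theta^k|^2-2h_k|\theta^k|+h_k^2G^2 .$$
The right side is convex in $|\theta^k|\in[0,Rq^k]$, and is at most $R^2q^{2k+2}$ at both endpoints. Induction finishes the proof. ∎

*Remark.* The threshold has a short explanation. Layer $j$ has slope $\sigma_j/\varepsilon_j$ and is averaged over $\varepsilon_j^{-2}$ cells, so it adds noise of size $\sigma_j$ to the subgradient. For $\beta\ne2$ these sizes have a bounded sum. At misalignment $t$, the restoring slope is of order $t^{H-1}$ if $\beta>2$, and $(Nt)^{\beta-2}/t$ if $\beta<2$. Only the first is independent of the resolution.

### D. Relationship to the Linearized Analysis

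The proof in [4] allows at most a fraction $1/160$ of outliers in each row, so a single outlier requires at least 160 images. It also needs the Jacobians of different images to have nearly orthogonal ranges, whereas these ranges coincide for aligned unoccluded images. Theorem 1 needs neither condition and concerns the warps themselves. In exchange, it assumes a random scene.

## III. Spurious Minima Beyond the Capture Radius

In this section $n=2$, the only overlap is $\Omega$, there are no occluders, $B_0$ is constant, and $V=\{(1,1)\}$. Writing $\theta$ for $\theta_2$, we have
$$F(\theta)=\int_\Omega\psi\big(T(\varphi_\theta(x))-T(x)\big)\,dx,\qquad\psi=|\cdot| .$$

**Theorem 2.** *In this setting, each of the following holds with probability tending to one as $N\to\infty$.*

*(a) If $0<\beta<2$, then $F$ has a local minimizer with $0<N|\theta|\le C(N/\sqrt{\log N})^{1/(3-\beta)}$. This holds for all four motion groups, and for every fixed nonconstant even Lipschitz loss $\psi$ that is nondecreasing on $[0,\infty)$.*

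*(b) If $\beta=2$ and the motions are translations, then for any fixed $c>0$, $F$ has a local minimizer with $0<|\theta|\le c$.*

A *well* is a closed ball whose center has a smaller value than every boundary point. Every well contains a local minimizer. We create wells by planting a faint shifted copy of the texture, too faint to be detected.

### A. Planting a False Match

Fix a layer $j$ and $t\in\varepsilon_j\mathbb Z$ with $t\le1$ and $t/\varepsilon_j$ large. Put $W=T_j/\sigma_j$ and $k_q(x)=\kappa(|x-q|/\varepsilon_j)$. The values $W(q)$, $q\in\varepsilon_j\mathbb Z^2$, are independent standard normals, and $W-\sum_qW(q)k_q$ is independent of them.

Let $\mathcal Q$ consist of the lattice points of $[0,1)^2$ whose first coordinate lies in $[0,t)$ modulo $3t$. Then $\varepsilon_j^{-2}/3\le|\mathcal Q|\le\varepsilon_j^{-2}$. The *candidates* are the lattice vectors $u\in[t,2t]\times\{0\}$. Each $\mathcal Q+u$ is disjoint from $\mathcal Q$. Put
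$$\lambda=\tfrac12\sqrt{\ln(t/\varepsilon_j)},\qquad\varrho=\lambda\varepsilon_j .$$

Define $\mathbb P_u$ by giving each pair $(W(q),W(q+u))$, $q\in\mathcal Q$, correlation $\varrho$, and changing nothing else. Under $\mathbb P_u$,
$$\operatorname{Cov}(W(x),W(y))=\kappa(|x-y|/\varepsilon_j)+\varrho\,\Pi_u(x,y)+\varrho\,\Pi_u(y,x),\qquad\Pi_u(x,y)=\sum_{q\in\mathcal Q}k_q(x)k_{q+u}(y). \tag{8}$$
We have $0\le\Pi_u\le C$ and $\int_\Omega\Pi_u(x,x+u)\,dx\ge c$. Also, $\Pi_u(x,y)=0$ unless $|y-x-u|<2\varepsilon_j$. In particular, dependency graphs of cells still have bounded degree.

**Lemma 1.** *The average of $\mathbb P_u$ over the candidates is within total variation $(t/\varepsilon_j)^{-1/4}$ of the original law $\mathbb P$.*

*Proof.* The density $\mathcal L_u=d\mathbb P_u/d\mathbb P$ is a product of one factor per pair. Each factor has second moment $(1-\varrho^2)^{-1}$ and integrates to one in either variable. Thus $\mathbb E\mathcal L_u^2\le e^{2\lambda^2}$.

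For $u\ne u'$, the union of the two matchings has no cycle, because successive points of $\mathcal Q$ along a path differ by the same nonzero vector. Integrating out leaves gives $\mathbb E\mathcal L_u\mathcal L_{u'}=1$. The averaged density therefore has variance at most $e^{2\lambda^2}\varepsilon_j/t=(t/\varepsilon_j)^{-1/2}$. ∎

### B. Proof for $\beta<2$

Take $j=J$ and $Nt=\lceil C_1(N/\sqrt{\log N})^{1/(3-\beta)}\rceil$, so that $\lambda\asymp\sqrt{\log N}$. Let $\mathcal B$ be the ball of radius $R_0\varepsilon$ around the translation $u$. By Lemma 1, it suffices to show that $\mathcal B$ is a well with $\mathbb P_u$-probability tending to one, uniformly in $u$.

Put $K=\sum_lK_l$. Since $H<0$, we have $\sigma_J\ge c$, $\sum_l\sigma_l\le C$ and $\int K=o(1)$. For $|z|\ge t/2$ we have $K(z)=o(1)$ and
$$\sum_l|\nabla K_l(z)|\le D:=CN(Nt)^{\beta-3}\le CC_1^{\beta-3}\sqrt{\log N}.$$

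*The mean.* For $\theta\in\mathcal B$, the residual $Y(x)=T(\varphi_\theta x)-T(x)$ is centered Gaussian with variance
$$2-2K(\varphi_\theta x-x)-2\sigma_J^2\varrho\,\Pi_u(x,\varphi_\theta x)\in[1,2].$$
On $[1,2]$, the derivative of $\mathbb E\psi(Y)$ with respect to this variance lies in $[c,C]$. For $\theta\in\partial\mathcal B$, Lemma 2 in the supplement shows that $\Pi_u(x,\varphi_\theta x)$ vanishes outside a set of area $CR_0^{-1}\log R_0$. Choosing $R_0$ and then $C_1$ large gives
$$\mathbb E_uF(\theta)-\mathbb E_uF(u)\ge c\lambda\varepsilon-CR_0D\varepsilon\ge c'\lambda\varepsilon\qquad(\theta\in\partial\mathcal B). \tag{9}$$

*The fluctuation.* For almost every $\theta$, a partial derivative of $F$ equals $\sum_lQ_l$, where
$$Q_l=\int\psi'(Y)\,w\cdot\nabla T_l(\varphi_\theta x)\,dx$$
and $w$ is the corresponding derivative of $\varphi_\theta$. Let $P_l$ be the conditional mean of $Q_l$ given the layers with index below $l$. The cell-sum bound gives $\|Q_l-P_l\|_{L^9}\le C\sigma_l$.

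Gaussian integration by parts gives $P_l=\int c_l(x)\,h_{l,x}(Y_{<l}(x))\,dx$. Here $Y_{<l}$ is the part of the residual from those layers, and $c_l$ is the covariance of $w\cdot\nabla T_l(\varphi_\theta x)$ with $Y(x)$. By (8), $\sum_l\sup|c_l|\le C(D+\lambda)$. The function $h_{l,x}$ is $\psi''$ convolved with a Gaussian of variance at least $c$, so it is bounded and Lipschitz.

For Lipschitz functions of two jointly Gaussian variables, the covariance is at most the product of the Lipschitz constants and the absolute covariance of the variables. Hence $\operatorname{Var}P_l\le C\sup|c_l|^2\int K$. Since also $|P_l|\le C\sup|c_l|$, summing over $l$ gives
$$\|\nabla F-\mathbb E_u\nabla F\|_{L^9}\le C+o(D+\lambda)=o(\lambda).$$
By Morrey's inequality, $F-\mathbb E_uF$ has expected oscillation $o(\lambda\varepsilon)$ on $\mathcal B$. With (9), this proves (a). ∎

### C. Proof for $\beta=2$

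Rescale the layers to unit variance, and realize all resolutions on one sequence $W_0,W_1,\dots$. Fix a small dyadic $t$ and let $\mathcal A=\{t/2\le|z|\le3t\}$. Put
$$Y_l(x,z)=\sum_{k\le l}\big(W_k(x+z)-W_k(x)\big),\qquad\Phi_l(z)=\int_\Omega Y_l^2\,dx-2(l+1).$$

*Step 1: a quadratic limit.* Let $\psi_l(y)=\mathbb E|y+\sqrt{2(J-l)}\,Z|$, with $Z$ standard normal, and let $F_l=\sqrt J\int\psi_l(Y_l)$. Then $F_J$ is a positive multiple of $F$. Once $\varepsilon_l\le t/4$, both $F_l$ and $\Phi_l$ are martingales in $l$ near $\mathcal A$. Treating $l\le J/2$ and $l>J/2$ separately gives $\sqrt J|\psi_l'(y)|\le Cl(1+|y|)$.

By the cell-sum bound, the $l$-th increment of either martingale has $L^9$ norm at most $Cl^2\varepsilon_l$. Its gradient in $z$ has $L^9$ norm at most $Cl^2/\varepsilon_l$. Morrey's inequality on $O(\varepsilon_l^{-4})$ discs of radius $\varepsilon_l^2$ bounds its expected supremum on $\mathcal A$ by $Cl^2\varepsilon_l^{5/9}$. This is summable, uniformly in $J$.

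Thus $\Phi_l$ converges uniformly on $\mathcal A$ to a continuous $\Phi$, almost surely. For fixed $l$, $\sqrt J(\psi_l(y)-\psi_l(0))\to y^2/(2\sqrt\pi)$ locally uniformly. So the oscillation of $F_J-\Phi/(2\sqrt\pi)$ on $\mathcal A$ tends to zero in probability. It remains to prove that the event $\mathcal W$, that $\Phi$ has a well in $\mathcal A$, has probability one.

*Step 2: local structure.* The sum of the layers has spectral density $S(\xi)\le C(1+|\xi|)^{-2}$. For a test function $f$ supported in $\mathcal A$, Wick's formula gives
$$\operatorname{Var}\int f\Phi\le C\iint\big|\hat f(\xi+\xi')-\hat f(\xi)-\hat f(\xi')+\hat f(0)\big|^2d\mu,\qquad d\mu=|\hat 1_\Omega(\xi+\xi')|^2S(\xi)S(\xi')\,d\xi\,d\xi'.$$
The measure $\mu$ is finite and gives mass $O(s^{-2})$ to $\{s\le\max(|\xi|,|\xi'|)\le2s\}$. To see this, split according to whether $|\xi+\xi'|\le s/2$, and use $\int_{|\xi|>s}|\hat1_\Omega|^2\le C/s$.

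Let $\Phi^{(m)}$ be $\Phi$ mollified at scale $\varepsilon_m$ by an even smooth kernel of compact support. Summing over dyadic frequency shells gives the following pointwise bounds on standard deviations.

| $\Phi^{(m+1)}-\Phi^{(m)}$ | $\nabla(\Phi^{(m+1)}-\Phi^{(m)})$ | $\nabla\Phi^{(m)}$ | $\nabla^2\Phi^{(m)}$ |
|---|---|---|---|
| $C\varepsilon_m$ | $C$ | $C\sqrt m$ | $C/\varepsilon_m$ |

Now plant in layer $j$, with $j\to\infty$, so that $\lambda\asymp\sqrt j$. The covariance operator under $\mathbb P_u$ is at most twice the original one, so these bounds persist. They also hold in $L^9$ after centering, by Gaussian hypercontractivity.

Put $\Phi^\circ=\Phi-\mathbb E_u\Phi$, and let $X$ be the centered value of $\nabla\Phi^{(j)}(u)$. Morrey's inequality, applied to $\nabla\Phi^{(j)}$ and to each later difference, yields
$$\mathbb E_u\sup_{|z-u|\le2\varepsilon_j}\big|\Phi^\circ(z)-\Phi^\circ(u)-X\cdot(z-u)\big|\le C\sum_{m\ge j}\varepsilon_m(\varepsilon_j/\varepsilon_m)^{2/9}\le C\varepsilon_j .$$
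By (8), $\mathbb E_u\Phi(z)-\mathbb E_u\Phi(u)\ge(c\lambda-C/t)\varepsilon_j$ when $|z-u|=2\varepsilon_j$. So, apart from an event of probability $o(1)$, this disc is a well whenever $|X|\le c'\sqrt j$.

*Step 3: probability one.* Each component of $X$ is a centered Gaussian quadratic form with bounded operator norm. Indeed, a function $h$ in the Cameron–Martin unit ball has $\|h\|_{H^1}\le C$, and
$$\Big|\nabla_z\int_\Omega(h(x+z)-h(x))^2dx\Big|\le4\|h\|_2\|\nabla h\|_2 .$$
Hence the cumulants of $X/\sqrt j$ of order at least three tend to zero. Every subsequential limit is a centered Gaussian vector with bounded covariance. Such a vector lies in the open ball of radius $c'$ with probability at least some $p_0>0$.

Deleting finitely many Gaussian coordinates from the form changes $X$ by $O(1)$ in $L^2$. The limit is therefore independent of any event $E$ that depends on finitely many coordinates of finitely many layers. Lemma 1 gives $\mathbb P(\mathcal W\cap E)\ge p_0\mathbb P(E)$. By approximation this holds for every event, and $E=\mathcal W^c$ gives $\mathbb P(\mathcal W)=1$. ∎

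### D. Limitations and Future Work

The model omits sampling error, sensor noise and multi-cell warps. Occluders may not depend on the background texture. The constants and the speed of Algorithm 1 are not optimized, and we have run no experiments. At $\beta=2$ the exact order, between $N/\log^2N$ and $o(N)$, remains open.

## IV. Conclusion

In the Gaussian model studied here, the spectral exponent governs the capture radius of rank-1 alignment. Above $\beta=2$, exact recovery is possible from a fixed fraction of the image width, even with occlusions. Below it, an unoccluded pair has capture radius of order $(N/\sqrt{\log N})^{1/(3-\beta)}$ pixels. The exponents measured for natural images lie near this transition.

# Supplementary Document

## V. Proof of the Key Inequality

### A. Notations

Throughout, $t=|\theta|$ is below a small constant. We often drop the index $r$. Put
$$s_j=\Big(\sum_{l\ge j}\sigma_l^2\Big)^{1/2},\qquad A_N=N\sigma_J\to\infty,\qquad\gamma_i=g_i/v_i,\qquad B_{<j}=B_0+\sum_{l<j}T_l .$$
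Since $H<1$, we have $\sum_{l\le j}\sigma_l/\varepsilon_l\le C\sigma_j/\varepsilon_j$. Write (3) as $G_i=\bar G_i+p_iT+p_i'T'(\cdot+d_i)$, where $p_i=g_i(1-\alpha_i)\ge0$, $p_i'=g_i\alpha_i\ge0$, and $\bar G_i$ is deterministic.

The pointwise loss is the seminorm
$$\rho_v(z)=\min_b\sum_i|z_i-v_ib|\ \asymp\ \max_{i,k}|z_i/v_i-z_k/v_k| .$$
It satisfies $|\rho_v(z)-\rho_{v'}(z)|\le C|v-v'||z|$. For a fit, (5) says that $a(x)\in\partial\rho_v(M(\theta,x))$, and that $b(x)$ lies between the smallest and largest of the $M_i/v_i$.

For $\lambda\in[\frac12,1]$, let $y_i^\lambda=\varphi_{\theta_i-(1-\lambda)\chi(\theta_i)}(x)$ and $y_i=y_i^1$. Put $\Delta_{ik}=y_i^\lambda-y_k^\lambda$ and $t_{ik}=|\theta_i-\theta_k|$. The parameters of $y_i^\lambda$ and $y_k^\lambda$ are at distance $\asymp t_{ik}$. By A.2 and $\theta_1=0$, some overlap contains a pair with $t_{ik}\ge ct$. We call it a *separated pair*.

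### B. Technical Lemmas

Let $w_\vartheta(x)=u+Ax-(\nu\cdot x)x$, so that $\varphi_\vartheta(x)-x=w_\vartheta(x)/(1+\nu\cdot x)$.

**Lemma 2.** *For small $\vartheta\ne\vartheta'$ and $0<s\le1$, the set $\{x\in\Omega:|\varphi_\vartheta-\varphi_{\vartheta'}|\le s|\vartheta-\vartheta'|\}$ has area at most $Cs\log(2/s)$. The same holds with $w$ in place of $\varphi$. Moreover,*
$$\lambda\,\partial_\lambda|\Delta_{ik}|\ge|\Delta_{ik}|-Ct\,t_{ik}.$$
*In the monotone case with $\chi=\mathrm{id}$, $|\Delta_{ik}|$ is nondecreasing in $\lambda$.*

*Proof.* By composing with $\varphi_{\vartheta'}^{-1}$ and using linearity of $w$, it suffices to bound the area of $\{|w_\vartheta|\le s\}$ for $|\vartheta|=1$. Rotate so that $\nu=(\nu_1,0)$, work in $[-2,2]^2$, and fix a small $c_0$.

- If $|\nu_1|\ge c_0$, the second component of $w_\vartheta$ is affine in $x_2$ with slope $A_{22}-\nu_1x_1$. Integrating in $x_1$ gives the bound.
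- If $|\nu_1|<c_0$ and some $|A_{kl}|\ge8c_0$, a partial derivative has modulus at least $4c_0$ everywhere. The area is then $O(s)$.
- Otherwise $|u|\ge1/2$, and $|w_\vartheta|\ge1/4$ everywhere.

Next, $\lambda\partial_\lambda y_i^\lambda-(y_i^\lambda-x)$ is a smooth function of $\theta_i$ that vanishes to second order at $0$. Hence $\lambda\partial_\lambda\Delta_{ik}=\Delta_{ik}+O(t\,t_{ik})$.

Finally let $\chi=\mathrm{id}$. For affine motions, $\Delta_{ik}$ is proportional to $\lambda$. For $n=2$, it is a fixed vector times $\lambda/(1+\lambda\nu\cdot x)$, which is increasing. ∎

**Lemma 3.** *On an event $\mathcal E$ of probability at least $1-\delta/6$, the following hold. For all $i,j$ and each field $X$ among $T$ and the $T'(\cdot+d_k)$, on $[-1,2]^2$,*
$$\|X_{\ge j}\|_2\le Cs_j,\qquad\|\nabla^lX_j\|_2\le C\sigma_j\varepsilon_j^{-l}\ \ (l=1,2),\qquad\int|\nabla\alpha_i|\max_{j\le J+1}|X_{<j}|\le C. \tag{10}$$
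*With $h=|\theta-\theta'|$,*
$$\|M(\theta)-M(\theta')\|_1\le C\min\{s_j+h+h\sigma_j/\varepsilon_j,\ hA_N\}. \tag{11}$$
*Every fit has $|\zeta|\le CN$. Under A.3, every fit also satisfies*
$$\rho_v(g)\le C\|M(\theta)-M(0)\|_1 . \tag{12}$$

*Proof.* Normalize each squared norm in (10) by its stated scale. Its mean is at most $C$. Its variance is at most $C\varepsilon_j^2$, since the integrand has range of dependence $\varepsilon_j$. Chebyshev's inequality and a sum over $j$ give these bounds. The last bound in (10) follows from Doob's and Markov's inequalities.

Split $G_i$ into the part containing the layers with index at least $j$, whose $L^1$ norm is at most $Cs_j$, and the rest, whose gradient has $L^1$ norm at most $C(1+\sigma_j/\varepsilon_j)$. Also $\|\nabla G_i\|_1\le CA_N\le CN$. The warps have Jacobians bounded above and below, so (11) and the bound on $\zeta$ follow.

For (12), assume $V\ne\{g\}$. Put $D=\rho_v(g)$ and $e(x)=|M(\theta,x)-M(0,x)|_1$. Note that $|\langle a,g\rangle|\le D$. Off $D_r$ we have $M(0,x)=B(x)g$, so
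$$B\langle a,g\rangle\ge\rho_v(M(\theta,x))-e\ge|B|D-2e .$$
There $b=\bar\gamma B+O(e)$ for some $\bar\gamma\in[\gamma_{\min},\gamma_{\max}]$, so $b\langle a,g\rangle\ge\gamma_{\min}|B|D-Ce$. On $D_r$ we have $b\langle a,g\rangle\ge-\gamma_{\max}D\max_i|G_i/g_i|-Ce$.

Taking $v'=g$ in (5) gives $\int b\langle a,g\rangle\le0$. With A.3 this yields $\gamma_{\min}D/\Lambda\le C\int e$. ∎

At $\theta=0$, (12) gives $v\propto g$. Only the first inequality of (7) remains. We will also use $\|p_i\circ\varphi_\vartheta-p_i\circ\varphi_{\vartheta'}\|_2\le C|\vartheta-\vartheta'|^{1/2}$, and likewise for $p_i'$. These follow from A.1.

The next lemma is where the rank-1 structure enters. Put $\tilde\rho(z)=\min_b\sum_iv_i|z_i-b|$, so that $\rho_v(z)=\tilde\rho((z_i/v_i)_i)$.

**Lemma 4.** *Let $Z\sim\mathcal N(\mu,\Sigma)$ be nondegenerate, and put $\omega_{ik}=-\partial_{\mu_i}\partial_{\mu_k}\mathbb E\tilde\rho(Z)$ for $i\ne k$.*

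*(i) We have $0\le\omega_{ik}\le C/\operatorname{sd}(Z_i-Z_k)$. If only off-diagonal entries of $\Sigma$ vary, then $d\,\mathbb E\tilde\rho(Z)=-\sum_{i<k}\omega_{ik}\,d\Sigma_{ik}$.*

*(ii) Let $S$ be a nonempty proper set of indices. Suppose $Z=Z'+\xi e$, with $\xi$ standard normal and independent of the nondegenerate Gaussian $Z'$. Suppose that $e_i\ge s$ on $S$, $e_k\le0$ off $S$, $|e|\le Ks$, and $\mathbb E\max_{i,k}|Z_i'-Z_k'|\le Ks$. Then $\sum_{i\in S,k\notin S}\omega_{ik}\ge c(K)/s$.*

*Proof.* Put $f(S)=\min(\sum_{S}v_i,\sum_{S^c}v_i)$. Evaluating at a weighted median gives $\tilde\rho(z)=\int f(\{i:z_i>b\})\,db$. For distinct coordinates,
$$\partial_i\tilde\rho=f(S_i\cup\{i\})-f(S_i),\qquad S_i=\{l:z_l>z_i\}.$$
Since $f(S)$ is a concave 1-Lipschitz function of $\sum_Sv_i$, this derivative drops by an amount in $[0,2v_i]$ when $z_k$ passes $z_i$ upward. Thus $\omega_{ik}$ lies between $0$ and $2v_i$ times the density of $Z_i-Z_k$ at zero. The second statement of (i) is the heat equation for Gaussian densities.

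For (ii), let $q=\sum_{i\in S}\partial_i\tilde\rho$. Along $u\mapsto Z'+ue$, the value of $q$ changes only when a coordinate in $S$ crosses one outside $S$. Such crossings are upward, so $q$ is nondecreasing along this line.

With probability at least $1/2$, the spread of $Z'$ is at most $2Ks$. In that case $q=\pm f(S)$ for $\pm u>2K$. Hence
$$\mathbb E[\xi q(Z)]=\tfrac12\mathbb E\big[\xi\,(q(Z'+\xi e)-q(Z'-\xi e))\big]\ge c(K).$$
The Hessian of $\mathbb E\tilde\rho$ in $\mu$ annihilates constant vectors. Gaussian integration by parts therefore gives
$$\mathbb E[\xi q(Z)]=\sum_{i\in S,k\notin S}\omega_{ik}(e_i-e_k)\le2Ks\sum_{i\in S,k\notin S}\omega_{ik}.\qquad∎$$

### C. Misalignments Above a Fraction of a Pixel

Let $c_1\varepsilon\le t\le R_N(L)$, where $c_1$ is the small constant fixed in Section V-D. We move one layer at a time toward alignment. Put $\eta=\varepsilon_j^2/2$ and
$$X_{j,i}^\lambda=p_i(y_i)\,T_j(y_i^\lambda)+p_i'(y_i)\,T_j'(y_i^\lambda+d_i),$$
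$$Q_j(\theta,v)=\frac1\eta\sum_r\int_{\Omega_r}\Big[\rho_{v_r}(M)-\rho_{v_r}\big(M-X_j^1+X_j^{1-\eta}\big)\Big]dx .$$

By convexity, the bracket is at most $\langle a,X_j^1-X_j^{1-\eta}\rangle$. On $\mathcal E$, the quotient $(X_j^1-X_j^{1-\eta})/\eta$ is within $C\eta t^2\sigma_j/\varepsilon_j^2\le Ct\sigma_j$ of $\partial_\lambda X_j^1$ in $L^1$. Also, $\chi(\theta)\cdot\partial_\theta M$ is within $Ct$ of $\sum_j\partial_\lambda X_j^1$, by A.1 and (10). Since $\sum_j\sigma_j\ge1$, every fit satisfies
$$\langle\zeta,\chi(\theta)\rangle\ge\sum_jQ_j(\theta,v)-Ct\sum_j\sigma_j . \tag{13}$$

Let $P_j(\theta,v)$ be the conditional mean of $Q_j$ given the layers of $T$ and $T'$ with index below $j$. Put $\ell_j=1$ in the monotone case with $\chi=\mathrm{id}$, and $\ell_j=j+1$ otherwise.

Consider the shells $2^{-m-1}\le t\le2^{-m}$ that meet our range. For each shell, let $j_*\le J$ be the largest index with $\varepsilon_{j_*}\ge C_02^{-m}$. Choose $C_0$ so that all $|\Delta_{ik}|\le u_0\varepsilon_{j_*}$. Then $\varepsilon_{j_*}\asymp t$, and (6) gives $t\le Cs_{j_*}$. By (11) and (12), on $\mathcal E$ and under A.3 every fit in the shell has
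$$\rho_{v_r}(g)\le C_2s_{j_*}\quad\text{for all }r. \tag{14}$$

**Lemma 5.** *For all $j,\theta,v$ we have $P_j\ge-Ct\sigma_j\ell_j$. On $\mathcal E$, if $\theta$ lies in the shell and $v$ satisfies (14) with $2C_2$ in place of $C_2$, then for $j=j_*$,*
$$P_j\ge c\,\sigma_j^2/s_j-Ct\sigma_j\ell_j .$$

*Proof.* Fix $x$ and condition on the layers with index below $j$. The vector $Z_i^\lambda=(M_i-X_{j,i}^1+X_{j,i}^\lambda)/v_i$ is Gaussian, and its means and variances do not depend on $\lambda$. Add a small independent isotropic Gaussian to make it nondegenerate. All bounds below are uniform as this perturbation vanishes.

By Lemma 4(i), $P_j$ is the average over $\lambda\in[1-\eta,1]$ of $\sum_r\int\sum_{i<k}\omega_{ik}(-\partial_\lambda\Sigma_{ik})\,dx$. With $\pi_i=p_i(y_i)/v_i$ and $\pi_i'=p_i'(y_i)/v_i$,
$$\partial_\lambda\Sigma_{ik}=\pi_i\pi_k\,\partial_\lambda K_j(\Delta_{ik})+\pi_i'\pi_k'\,\partial_\lambda K_j(\Delta_{ik}+d_i-d_k).$$

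*Negative contributions.* By (2), $\operatorname{Var}(Z_i-Z_k)\ge c\,\pi_i\pi_k\sigma_j^2\min(1,|\Delta_{ik}|/\varepsilon_j)^2$. Lemma 4(i) then gives
$$\omega_{ik}\pi_i\pi_k\,|\partial_\lambda K_j(\Delta_{ik})|\le C\frac{\sigma_j}{\varepsilon_j}\,\big|\partial_\lambda|\Delta_{ik}|\big|\ \mathbf 1\{|\Delta_{ik}|\le\varepsilon_j\}.$$
The same bound holds for the occluder term, with $\Delta_{ik}+d_i-d_k$ in place of $\Delta_{ik}$. That term vanishes unless $\varepsilon_j\ge1/(2\Lambda)$, so it is $O(t\sigma_j)$.

The background term contributes nonnegatively wherever $|\Delta_{ik}|$ is nondecreasing. This settles the case $\ell_j=1$. In general, Lemma 2 bounds its integrated negative part by
$$C\frac{\sigma_j}{\varepsilon_j}\,t\,t_{ik}\cdot\operatorname{area}\{|\Delta_{ik}|\le\varepsilon_j\}\le Ct\sigma_j(j+1).$$

*A positive contribution.* Let $j=j_*$ and $s=s_j$. Take the overlap containing a separated pair, and let $U$ be the disc concentric with $U_r$ and of half its radius. For $x\in U$ we have $\pi_i=\gamma_i$, $\pi_i'=0$, and
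$$Z_i=\mu_i+\gamma_iW_i,\qquad\mu_i=\gamma_iB_{<j}(y_i),\qquad W_i=T_j(y_i^\lambda)+T_{>j}(y_i).$$
By (10) and (14), $\int_U\max_{i,k}|\mu_i-\mu_k|\le Cs$. By Markov's inequality and Lemma 2, on at least half of $U$ this spread is at most $Cs$ and the separated pair is at distance at least $ct$. Fix such an $x$.

Projecting onto the direction of that pair, we find a line that splits the points $y_i$ into two nonempty groups $S,S^c$ and stays at distance at least $ct$ from all of them. Since $|y_i^\lambda-y_i|\le Ct^3$, the same is true of the $y_i^\lambda$.

Define $W_i^*$ like $W_i$, with the points reflected in this line. Since $\kappa$ is nonincreasing, $\operatorname{Cov}(W_k,W_i-W_i^*)$ for $i\in S$ is nonnegative when $k\in S$ and nonpositive when $k\notin S$. Its modulus is at most $s^2$. For $k=i$ it is at least
$$\sum_{l\ge j}\sigma_l^2\big(1-\kappa(ct/\varepsilon_l)\big)\ge cs^2 .$$
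By reflection symmetry, $\Xi=\sum_{i\in S}(W_i-W_i^*)$ has variance $2\sum_{i,k\in S}\operatorname{Cov}(W_k,W_i-W_i^*)\asymp s^2$.

Put $\xi=\Xi/\operatorname{sd}\Xi$ and $e_k=\operatorname{Cov}(Z_k,\xi)$. Then $Z'=Z-\xi e$ is independent of $\xi$, and Lemma 4(ii) applies at scale $cs$. It gives $\sum_{i\in S,k\notin S}\omega_{ik}\ge c/s$.

For these pairs, $|\Delta_{ik}|/\varepsilon_j\in[c,u_0]$, and $\partial_\lambda|\Delta_{ik}|\ge ct$ by Lemma 2. So $-\partial_\lambda\Sigma_{ik}\ge c\sigma_j^2$ by (2). Integrating over $x$ proves the lemma. ∎

*Uniform concentration.* Fix $(\theta,v)$ and cut $\Omega$ into $\varepsilon_j^{-2}$ squares of side $\varepsilon_j$. Given the layers with index below $j$, each square's contribution to $Q_j$ has sub-Gaussian norm at most $C\varepsilon_jt\sigma_j$. It depends on the remaining layers only in $O(1)$ discs of radius $C\varepsilon_j$. The warps are bi-Lipschitz, so the dependency graph has bounded degree. Thus
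$$\mathbb P\big(|Q_j-P_j|>Ct\sigma_j\sqrt u\,\big)\le2e^{-u}. \tag{15}$$

On $\mathcal E$, (10) and (11) show that moving $(\theta,v)$ by $h\le1$ changes $Q_j$ by at most $C\varepsilon_j^{-3}h^{\min(H,1/2)}$ if $H>0$, and by at most $CN^3h^{1/2}$ in all cases. The first bound does not involve $N$.

Put $u_{jm}=j+m+1$ if $H>0$, and $u_{jm}=J$ otherwise. In shell $m$, take a net of points $(\theta,v)$ with spacing $e^{-Cu_{jm}}$. It approximates $Q_j$ to within $t\sigma_j$ and preserves (14) up to a factor $2$. It has at most $e^{C'u_{jm}}$ points.

Apply (15) with $u$ a large multiple of $u_{jm}$, and take a union bound over the nets, $j$ and $m$. The failure probability is at most $\delta/6$. Combining with (13) and Lemma 5 gives
$$\langle\zeta,\chi(\theta)\rangle\ \ge\ c\,\frac{\sigma_{j_*}^2}{s_{j_*}}-Ct\sum_j\sigma_j\big(\sqrt{u_{jm}}+\ell_j\big).$$
By (1), the right side is at least
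$$\begin{cases}c\,t^H-Ct\sqrt{\log(2/t)},&\beta>2,\\ c/J-Ct\sqrt J\,L,&\beta=2,\\ c\,(Nt)^{\beta-2}-CtL,&\beta<2.\end{cases}$$
In each case this is at least $t$ for $t\le R_N(L)$, once the constant in (6) is small.

### D. Sub-Pixel Misalignments

Let $0<t\le c_1\varepsilon$. By (11) and (12), every fit has $\rho_v(g)\le CtA_N\le Cc_1$. Let $T_{\rm f}$ and $T_{\rm f}'$ be the sums of the $k_0$ finest layers, and put
$$Y_i(x)=w_{\theta_i}(x)\cdot E_i(x),\qquad E_i=p_i\nabla T_{\rm f}+p_i'\nabla T_{\rm f}'(\cdot+d_i).$$

*Linearization.* On $\mathcal E$, replacing $\chi(\theta)\cdot\partial_\theta M$ by $Y$ causes four errors in $L^1$:

- $Ct$, from the derivatives of $\bar G_i,p_i,p_i'$;
- $C2^{-k_0(1-H)}tA_N$, from the omitted layers;
- $Ct^2A_N/\varepsilon$, from evaluating the gradients at $x$ instead of $y_i$;
- $Ct^{3/2}A_N$, from the weights and the velocity.

Their sum is at most $e_0tA_N$, where $e_0=C(c_1+2^{-k_0(1-H)})+o(1)$. Integrating the same estimate, with $\chi=\mathrm{id}$, along the segment from $0$ to $\theta$ gives the same bound for $M(\theta)-M(0)-Y$. By convexity,
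$$\langle\zeta,\chi(\theta)\rangle\ge\sum_r\int_{\Omega_r}\big[\rho_v(M(0)+Y)-\rho_v(M(0))\big]-Ce_0tA_N . \tag{16}$$

*The mean.* Condition on all but the $k_0$ finest layers. The gradient of a stationary Gaussian field is independent of its value at the same point. For large $N$, the points $x+d_i$ are farther apart than the range of $T_{\rm f}'$. So $Y(x)$ is symmetric and independent of $M(0,x)$.

Every seminorm satisfies $\rho(z+Y)+\rho(z-Y)\ge2\max(\rho(z),\rho(Y))$. The integrand of (16) therefore has conditional mean at least
$$\mathbb E\big(\rho_v(Y)-\rho_v(M(0))\big)_+\ge0 .$$

Now take the overlap containing a separated pair $i,k$. By Lemma 2 and (10), on at least half of $U_r$ we have $|w_{\theta_i}-w_{\theta_k}|\ge ct$ and the conditioned part of $B$ is bounded by $C$. There, $\rho_v(M(0))=|B|\rho_v(g)\le CtA_N$ with conditional probability at least $1/2$.

Independently, $Y_i/v_i-Y_k/v_k=(\gamma_iw_{\theta_i}-\gamma_kw_{\theta_k})\cdot\nabla T_{\rm f}$ is Gaussian. Its standard deviation is at least $ctA_N$, because $|\gamma_i-\gamma_k|\le Cc_1$. Hence the sum in (16) has conditional mean at least $c_*tA_N$. For small $c_1$, the constant $c_*$ depends on neither $c_1$ nor $k_0$.

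*Uniformity.* Divide the integrand of (16) by $tA_N$. As $(\theta,v,A_N)$ varies, this is a fixed semialgebraic family of functions of $(x,M(0,x),E/A_N)$, and hence a VC-subgraph class [20]. Its envelope $C|E|/A_N$ has bounded second moment.

For such a class and $m$ independent observations, not necessarily identically distributed, the expected supremum of the centered sum is at most $C\sqrt m$. This follows from symmetrization, Dudley's inequality and the entropy bound [21, Thm. 2.6.7].

Write each integral as an average of Riemann sums over translates of a lattice of spacing $2^{k_0}\varepsilon$. Each sum splits into $O(1)$ conditionally independent families. So the expected uniform deviation of the normalized integrals from their conditional means is $O(2^{k_0}\varepsilon)$. With probability at least $1-\delta/6$, (16) therefore gives
$$\langle\zeta,\chi(\theta)\rangle\ge\big(c_*-Ce_0-o(1)\big)\,tA_N .$$
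Choose $c_1$ small and $k_0$ large. Since $A_N\to\infty$, the right side is at least $t$ for large $N$.

The three exceptional events have total probability at most $\delta/2$. This proves Proposition 1. ∎
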